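\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\title{Adaptive Position Tracking of a Quadrotor UAV without Time Stamps:\\ A Two-Thirds Law for the Worst-Case Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\it We study a quadrotor whose position reaches the controller without time stamps, after an unknown time-varying latency and with noise of known size $\eps$. The latency is continuous, preserves order, and has a known but arbitrarily large bound. The attitude is measured on board, the thrust is bounded, and the moment is unconstrained. The vehicle is subject to a disturbance of size $\delta$ and to an unknown bounded Lipschitz force, independent of the attitude, from a known totally bounded class. For every sufficiently smooth command with bounded speed and a thrust margin, and for small $\eps,\delta$, we construct an adaptive controller whose ultimate position error is $O(\eps^{2/3}+\delta)$ from every initial state. It recovers the missing times from a code written into the shape of the flight path. For straight flight at constant speed and any $\delta>0$, no controller improves on the order $\eps^{2/3}$, although $O(\eps+\delta)$ is attainable with time stamps. In that setting, exact nominal tracking is also incompatible with robustness to arbitrarily small noise.}
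\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$x,v\in\R^3$ & Position and velocity\\
$R\in\mathsf{SO(3)}$, $\Omega\in\R^3$ & Attitude and body angular velocity\\
$m$, $J$, $g$ & Mass, inertia matrix, gravitational acceleration\\
$f\in[0,f_{\max}]$, $M\in\R^3$ & Thrust and moment\\
$F\in\F$ & Unknown force per unit mass\\
$y$, $\sigma$ & Received position and the unknown time at which it was taken\\
$\tau$, $\eps$, $\delta$ & Bounds on latency, noise, and disturbance\\
$x_d$, $w$ & Position command and watermark\\
$h$ & Time scale of the watermark\\
$\Pi_a$ & Projection onto the ball of radius $a$ about the origin
\end{tabular}

\section{Introduction}

A quadrotor unmanned aerial vehicle (UAV) usually measures its attitude on board and receives its position from outside. Geometric controllers~\cite{LLM} treat both measurements as instantaneous. Goodarzi, Lee, and Lee~\cite{GLL} added adaptation for uncertainties that are known functions of the state multiplied by unknown parameters. In their experiments the position arrived about $0.15$ seconds late. They attributed the good performance to robustness, but their analysis contains no delay. This raises the question of how accurately any adaptive controller can track a moving command when it does not know how old its position data are.

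Several approaches to uncertain delay are available. Model reference adaptive control with projection has bounded solutions for delays below a computable margin~\cite{Hussain}. Linear time-invariant controllers have a limited delay margin for exponentially unstable plants~\cite{MM,QZC}, a limit that time-varying controllers can remove for linear plants with a constant delay~\cite{Gaudette}. Predictor feedback tolerates small perturbations of a known delay~\cite{BK,KK}, and delay-adaptive predictors handle an unknown constant delay for known nonlinear dynamics~\cite{BPK,BKS}. In navigation, the time offset is often estimated together with the state~\cite{LiM}. Kelly, Grebe, and Giamou~\cite{KGG} identified structural defects of such filters, and noted that at constant velocity a delay cannot be distinguished from a position offset.

That observation points to a conflict. The better a vehicle follows a straight command, the less it learns about its latency, and the less it knows about where it is. This paper determines the price of resolving the conflict, for a continuous, order-preserving latency with a known bound $\tau$.

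The contributions are as follows, under the assumptions of Section~\ref{sec:model}. (i) For small known noise and disturbance bounds $\eps,\delta$, an adaptive controller with positive bounded thrust attains an ultimate error $O(\eps^{2/3}+\delta)$ from every initial state. There is no restriction on the size of $\tau$ or on how quickly the latency varies, beyond order preservation. The unknown force is independent of the attitude, but for bounded commands it may be any time-invariant field with known magnitude and Lipschitz bounds. (ii) For straight flight at speed $V$ and any $\delta>0$, every controller with bounded thrust has a worst-case error of order at least $\eps^{2/3}$, whereas time stamps permit $O(\eps+\delta)$. (iii) For the same flight, a controller that converges exactly under ideal conditions has a worst-case error of at least $V\tau/2$, however small $\eps,\delta>0$ are. (iv) In vertical flight, the optimal order requires angular velocities of order $\eps^{-1/3}$, and the proposed controller uses no larger order. To our knowledge, the optimal tracking error under unknown latency has not been determined before.

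Several ingredients come from earlier work. Selecting a model that is consistent with the data, and bounding its mistakes by compactness, follows Ho, Le, Doyle, and Yue~\cite{Ho}; see also Xie and Guo~\cite{XG}. The attitude loop is a prescribed-performance design~\cite{BR} with an initially shifted command~\cite{LCE}, and the position loop uses nested saturations~\cite{Teel}. Input watermarks have been used to detect replayed sensor data~\cite{Mo}. The main new tool is Proposition~\ref{prop:stamp}, which recovers time from the shape of a watermarked curve, uniformly over bounded velocities.

Section~\ref{sec:model} gives the model. The attitude and position controllers are constructed in Sections~\ref{sec:att} and~\ref{sec:pos}, and the lower bounds are stated in Section~\ref{sec:lower}. The longer proofs are in the appendices.

\section{QUADROTOR DYNAMICS AND MEASUREMENT MODEL}\label{sec:model}

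With the conventions of~\cite{GLL}, where $e_3$ points downward and $\hat\Omega p=\Omega\times p$, the equations of motion are
\begin{gather}
\dot x=v,\qquad \dot v=u+F(t,x,v)+d(t),\qquad u=ge_3-\frac fm Re_3,\label{eq:trans}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R(t,x,v,R,\Omega).
\end{gather}
The thrust satisfies $0\le f\le f_{\max}$, and $M$ is unconstrained. The mass is known. The matrix $J=J^\top>0$ and the moment $\Delta_R$ are unknown, and $\Delta_R$ is only required to be continuous and locally Lipschitz in the state. The disturbance is measurable, with $\|d\|\le\delta$.

The controller measures $R(t)$ and $\Omega(t)$, so it knows $u(t)$. Its only translational measurement is
\begin{equation}
y(t)=x(\sigma(t))+n(t),\qquad \|n(t)\|\le\eps.\label{eq:y}
\end{equation}
Here $\sigma$ is a \emph{clock}, meaning a continuous nondecreasing function with
\[
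\max\{0,t-\tau\}\le\sigma(t)\le t .
\]
The numbers $\tau,\eps,\delta$ are known, while $\sigma,n,d$ are not. In Sections~\ref{sec:att} and~\ref{sec:pos} we enlarge $\tau$ to a positive integer.

\begin{assump}\label{as:F}
The force $F$ belongs to a known class $\F$. Every $G\in\F$ satisfies $\|G\|\le B$ and is $L$-Lipschitz in $(t,x,v)$. For each $\ell>0$, the class is totally bounded in the uniform norm on the tube
\[
\K_\ell=\{(t,x,v): t\ge0,\ \|x-x_d(t)\|\le\ell,\ \|v\|\le\ell\}.
\]
\end{assump}

This holds for the parametric forces $W_x\theta_x$, $\|\theta_x\|\le B_\theta$, of~\cite{GLL} when $W_x$ is a bounded Lipschitz function of $(t,x,v)$. If $x_d$ is bounded, the Arzel\`a--Ascoli theorem shows that it also holds for the class of \emph{all} time-invariant fields with the bounds $B$ and $L$. No regressor is needed in that case.

\begin{assump}\label{as:cmd}
The command $x_d$ has bounded velocity and Lipschitz acceleration, and for some $\mu>0$,
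\begin{equation}
B+5\mu\le\|ge_3-\ddot x_d(t)\|\le f_{\max}/m-B-4\mu\qquad(t\ge0).\label{eq:margin}
\end{equation}
\end{assump}

The margin $\mu$ may be arbitrarily small, and the command may include inverted flight.

We fix the units once and define the time scale
\begin{equation}
h(t)=h_*+\frac1{1+t},\qquad h_*=(\eps^{2/3}+\delta)^{1/2},\label{eq:h}
\end{equation}
where $h_*\le1$ is assumed in the design. Then $h\le2$, $\eps\le h^3$, $\delta\le h^2$, and $1/h$ is $1$-Lipschitz.

Derivatives of Lipschitz functions are understood almost everywhere. By Taylor's formula, on an interval of length at least $2\lambda$,
\begin{equation}
\sup\|\dot z\|\le\frac2\lambda\sup\|z\|+\frac\lambda2\sup\|\ddot z\|.\label{eq:interp}
\end{equation}
In particular, if $z$ and $\ddot z$ are bounded on a half-line, then Landau's inequality holds:
\begin{equation}
\limsup\|\dot z\|^2\le4\limsup\|z\|\,\limsup\|\ddot z\|.\label{eq:landau}
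\end{equation}

\section{ATTITUDE CONTROL}\label{sec:att}

\subsection{Attitude Tracking Errors}

Position tracking requires only that the thrust axis $Re_3$ follow a commanded unit vector $b_c(t)$, so the heading is left free. Define
\[
\vartheta(t)=\frac{h(t)^2}{4+f_{\max}/m}\le1,\qquad \gamma(t)=1+\|\Omega(0)\|e^{-t},
\]
and
\[
r=\frac{\|Re_3-b_c\|}{\vartheta},\qquad
\Omega_c=\frac{e_3\times R^\top b_c}{\vartheta(1-r^2)},\qquad e_\Omega=\Omega-\Omega_c .
\]

\subsection{Attitude Tracking Controller}

On the domain $r<1$, $\|e_\Omega\|<\gamma$, the moment is chosen as
\begin{equation}
M=-\frac{e_\Omega}{\gamma^2-\|e_\Omega\|^2}.\label{eq:M}
\end{equation}

\begin{prop}[Thrust Direction]\label{prop:att}
Suppose that $b_c(0)=R(0)e_3$, and that $b_c$ is Lipschitz on every bounded interval on which the solution exists. On each such interval, $r$ and $\|e_\Omega\|/\gamma$ are bounded by a constant less than one, and $\Omega$ is bounded. If the solution exists for all $t\ge0$, then
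\[
\limsup\|\Omega\|\le2\limsup\|\dot b_c\|+3 .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:att}.
\end{proof}

This loop uses no derivative of $b_c$. That is what allows the force to be merely Lipschitz.

\section{POSITION CONTROL}\label{sec:pos}

\subsection{Writing Time into the Flight Path}

Under an arbitrary clock, the record $y$ reveals the shape of the path but only coarse information about its timing. We therefore give each short piece of the path a recognizable shape. With bounded acceleration, a pulse of duration $h$ has height of order $h^2$ and speed of order $h$. Noise then causes a timing error of order $\eps/h$. The two errors balance at $h=\eps^{1/3}$, which explains~\eqref{eq:h}.

Let $s_0=0$, $h_j=h(s_j)$, and $s_{j+1}=s_j+6h_j$. Pulse $j$ occupies $[s_j,s_{j+1}]$ and carries the two code values
\[
a_{j,l}=\tfrac12+\tfrac14\{2^{l/3}j\},\qquad l=1,2,
\]
where $\{\cdot\}$ is the fractional part. Its profile $\beta_j$ takes the values
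\[
0,\quad 1,\quad a_{j,1},\quad 1,\quad a_{j,2},\quad 1,\quad 0
\]
at the times $s_j,s_j+h_j,\dots,s_j+6h_j$. Consecutive values are joined by an affinely rescaled copy of $S(s)=10s^3-15s^4+6s^5$, $0\le s\le1$. The \emph{watermark} is
\begin{equation}
w(t)=\alpha h_j^2\beta_j(t)\xi_j\quad\text{on }[s_j,s_{j+1}],\qquad\alpha=\mu/6,
\end{equation}
where $\xi_j$ cycles through $e_1,-e_1,e_2,-e_2,e_3,-e_3$. Since $|S''|<6$ and $S',S''$ vanish at both ends, $w$ is $C^2$, and for a constant $C$ depending only on $\mu$,
\begin{equation}
\|w\|\le Ch^2,\qquad\|\dot w\|\le Ch,\qquad\|\ddot w\|\le\mu,\qquad\|\dddot w\|\le C/h.\label{eq:wb}
\end{equation}

\begin{prop}[Shape Determines Timing]\label{prop:stamp}
Given $K,T,\tau,\mu>0$, there are $h^\circ,C>0$ with the following property. Let $\tau\le t_a<t_b\le t_a+T$, and suppose that $h:=h(t_a-\tau)\le h^\circ$. Let $z,z':[t_a-\tau,t_b]\to\R^3$ be two curves whose velocities are bounded by $K$ and are $K$-Lipschitz. Suppose that each of $\ddot z-\ddot w$ and $\ddot z'-\ddot w$ is the sum of a $K$-Lipschitz function and a function bounded by $Kh$. If two clocks $\sigma,\sigma'$ satisfy
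\begin{equation}
\|z(\sigma(t))-z'(\sigma'(t))\|\le2h^3\qquad(t_a\le t\le t_b),\label{eq:match}
\end{equation}
then
\[
\|z(s)-z'(s)\|\le Ch^2\qquad(t_a+1\le s\le t_b-\tau-1).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:stamp}.
\end{proof}

The curves may stop, reverse, or intersect themselves. Their own acceleration may also be much larger than that of the watermark.

\subsection{Adaptive Law}

Fix an integer window length $T$, and put $k_0=T+\tau$ and $\eta_k=h(k)^2$. For an integer $k\ge k_0$, a model $G\in\F$ \emph{explains window $k$ with residual $\rho$} if there are a curve $z$ with Lipschitz derivative and a clock $\sigma'$ such that
\begin{equation}
\begin{aligned}
\|\ddot z-u-G(t,z,\dot z)\|&\le\rho&&\text{on }[k-T-\tau,k],\\
\|z(\sigma'(t))-y(t)\|&\le\eps&&\text{on }[k-T,k].
\end{aligned}\label{eq:explain}
\end{equation}
We call $z$ a \emph{witness}. The true force explains every window with residual $\delta$ and witness $x$.

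At time $k\ge k_0$ the model is updated as follows.
\begin{itemize}
\item[(i)] If $k>k_0$ and $G_{k-1}$ explains window $k$ with residual $2\eta_k$, set $G_k=G_{k-1}$.
\item[(ii)] Otherwise, choose any $G_k\in\F$ that explains all of the windows $k_0,\dots,k$ with residual $\delta$.
\end{itemize}
By induction,
\begin{equation}
G_k\text{ explains each window }j\in\{k_0,\dots,k\}\text{ with residual }2\eta_j.\label{eq:past}
\end{equation}
Let $z_k$ be a witness of~\eqref{eq:past} for $j=k$. Continue it in real time on $[k,k+2]$, with continuous velocity, by
\[
\ddot z_k=u+G_k(t,z_k,\dot z_k).
\]
For $k<k_0$, set $z_k=x_d+w$ and $G_k=0$. With $Z_k=(z_k,\dot z_k,G_k(t,z_k,\dot z_k))$, the estimates of the present position, velocity, and force are
\begin{equation}
(\bar x,\bar v,\bar F)=(t-k)Z_k+(k+1-t)Z_{k-1}\qquad(k\le t\le k+1).\label{eq:blend}
\end{equation}
They are continuous in time, and $\|\bar F\|\le B$.

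\subsection{Position Tracking Controller}

Let $\bar e_x=\bar x-x_d-w$ and $\bar e_v=\bar v-\dot x_d-\dot w$. For gains $k_x,V_0>0$, let $\phi(p)=\Pi_{V_0}(k_xp)$, and put $U=B+3\mu$. The controller is
\begin{gather}
u_c=\ddot x_d+\ddot w-\Pi_U\big(\bar F+\bar e_v+\phi(\bar e_x)\big),\label{eq:uc}\\
f=m\|ge_3-u_c\|,\qquad b_c=\frac{ge_3-u_c}{\|ge_3-u_c\|},\label{eq:f}
\end{gather}
together with~\eqref{eq:M}. On $[0,1]$, the direction $b_c$ is replaced by a great-circle arc from $R(0)e_3$ to $b_c(1)$. The endpoint is known in advance because $u_c=\ddot x_d+\ddot w$ on $[0,k_0]$. As in~\cite{LCE}, this choice need not be continuous in $R(0)$, so no initial attitude is excluded.

\begin{prop}[Global Tracking without Time Stamps]\label{prop:main}
Under Assumptions~\ref{as:F} and~\ref{as:cmd}, there are design parameters $T,V_0,k_x$ and constants $c_0,C>0$, depending only on $m,g,f_{\max},B,L,\mu,\tau$ and the bounds on $\dot x_d,\dddot x_d$, with the following property. Suppose that $\eps^{2/3}+\delta\le c_0$. For every initial state and all admissible $F,J,\Delta_R,\sigma,n,d$, the closed-loop solution exists for all $t\ge0$, the thrust satisfies $m\mu\le f\le f_{\max}$, and
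\begin{equation}
\limsup_{t\to\infty}\|x-x_d\|\le C(\eps^{2/3}+\delta),\qquad
\limsup_{t\to\infty}\|v-\dot x_d\|\le Ch_* .\label{eq:main}
\end{equation}
If $h_*>0$, then the model changes only finitely often, and $\limsup\|\Omega\|\le C/h_*$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $\eps=\delta=0$ the position and velocity errors converge to zero, although no uniform bound on $\Omega$ is then asserted. No relation between $L$ and $\tau$ is required. For example, $F=\Pi_B(Lx)$ makes hovering at the origin unstable at the rate $\sqrt L$, and $\tau\sqrt L$ may be arbitrarily large.

The same construction gives a benchmark for the case where time stamps are available.

\begin{prop}[Tracking with Time Stamps]\label{prop:with}
If Assumptions~\ref{as:F} and~\ref{as:cmd} hold, $\sigma(t)$ is received together with $y(t)$, and $\eps+\delta$ is sufficiently small, then an ultimate position error of at most $C(\eps+\delta)$ is attainable from every initial state.
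\end{prop}
\begin{proof}
Set $w=0$ and $h_*=(\eps+\delta)^{1/2}$, and require $\sigma'=\sigma$ in~\eqref{eq:explain}. Appendix~\ref{app:main} uses Proposition~\ref{prop:stamp} and the inequality $\eps\le h^3$ only to derive~\eqref{eq:verified}. That estimate is now immediate, since $\sigma([k-T,k])\supset[k-T,k-\tau]$ and every witness is within $2\eps\le2\eta_k$ of $x$ there. The rest of the proof is unchanged.
\end{proof}

\section{OPTIMALITY}\label{sec:lower}

Consider the straight command $x_d(t)=Vt\,q$, where $V>0$ and $\|q\|=1$. Let $F=0$ and $\Delta_R=0$, and fix an initial state. The controller may know all of this, as well as $J$. It may be any deterministic causal rule that produces $f\in[0,f_{\max}]$ and $M$ from the history of $(y,R,\Omega)$, provided that closed-loop solutions exist for all time.

Let $E$ be the supremum of $\limsup\|x-x_d\|$ over all admissible $\sigma,n,d$ and the corresponding solutions. Fix a \emph{nominal run}, that is, a solution with $\sigma(t)=t$ and $n=d=0$. Write $A=g+f_{\max}/m$, and let the subscript $\perp$ denote the component normal to $q$.

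\begin{prop}[Lower Bounds]\label{prop:lower}
Let $\tau,\eps,\delta>0$. Every such controller has the following properties.
\begin{itemize}
\item[(i)] Its worst-case error satisfies
\[
E\ge\frac14\min\left\{\frac{V^2}{4A},\ V\tau,\ \Big(\frac{V^2\eps^2}{A}\Big)^{1/3}\right\}.
\]
\item[(ii)] If $x-x_d\to0$ in the nominal run, then $E\ge V\tau/2$.
\item[(iii)] For each $K>0$ there are $c,\eps_1>0$, depending only on $K,V,\tau,g,A$, such that if $\eps\le\eps_1$ and $E\le K\eps^{2/3}$, then the nominal run satisfies
\[
\limsup\|\ddot x_\perp\|\ge\frac{V^2}{64K^3}.
\]
If also $q=\pm e_3$, it satisfies $\limsup\|\Omega\|\ge c\,\eps^{-1/3}$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Straight commands satisfy Assumption~\ref{as:cmd} when $B<g<f_{\max}/m-B$. For such a command, any class $\F$ that satisfies Assumption~\ref{as:F} and contains zero, and $0<\delta\le\eps^{2/3}$, Propositions~\ref{prop:main} and~\ref{prop:lower} give the two-thirds law
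\[
c\,\eps^{2/3}\ \le\ \inf_{\text{controllers}}\ \sup_{\text{uncertainties}}\ \limsup_{t\to\infty}\|x-x_d\|\ \le\ C\eps^{2/3}
\qquad\text{for small }\eps .
\]
When $\delta\le\eps$, time stamps reduce this to $O(\eps)$. The loss in the exponent is therefore caused by not knowing the latency. Its length and the unknown force affect only the constants.

Part (ii) shows the cost of insisting on exact convergence. At $V=2$\,m/s and $\tau=0.15$\,s, an exactly convergent controller can be left at least $15$\,cm from its command by arbitrarily small noise and disturbance. Part (iii) shows that the persistent oscillation in our design cannot be removed. Every order-optimal controller keeps a cross-track acceleration whose amplitude does not vanish with $\eps$.

\section{Conclusions}

A quadrotor can compensate for an unknown force and an unknown time-varying latency with any known bound by encoding time in its own path. Under the stated assumptions the error is $O(\eps^{2/3}+\delta)$. The exponent is optimal for straight commands, and the order of the angular velocity is optimal for vertical ones. A particular curved command may allow a smaller error.

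These results concern attainable accuracy. We give no efficient algorithm for the tests~\eqref{eq:explain} and no bound on the transient, and the constants may grow exponentially with $\tau$. Attitude-dependent forces, limits on individual rotors, and reordered data are not covered.

\appendix

\section{Proof of Proposition \ref{prop:att}}\label{app:att}

Initially $r=0$ and $\|e_\Omega\|=\|\Omega(0)\|<\gamma$. Let $e_b=Re_3-b_c$. Since $\dot b_c\cdot b_c=0$,
\[
\frac{d}{dt}\frac{\|e_b\|^2}{2}=-\dot b_c\cdot e_b-\Omega\cdot(e_3\times R^\top b_c),
\qquad
\|e_3\times R^\top b_c\|^2=\|e_b\|^2\big(1-\tfrac14\|e_b\|^2\big).
\]
In the domain of the controller $\|e_b\|\le1$. Substituting $\Omega=\Omega_c+e_\Omega$ gives, whenever $r>0$,
\begin{equation}
\vartheta\dot r\le\|\dot b_c\|+\gamma+|\dot\vartheta|-\frac34\,\frac{r}{1-r^2}.\label{eq:r}
\end{equation}
On a bounded interval the right side is negative near $r=1$, so $r$ stays away from one. Hence $\Omega_c$, $\Omega$, and then $\dot\Omega_c$ are bounded there. The acceleration in~\eqref{eq:trans} is bounded, so $x$, $v$, and $\Delta_R$ are bounded as well. For a constant $C'$ depending on the interval,
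\[
\frac12\frac{d}{dt}\big(\|e_\Omega\|^2-\gamma^2\big)\le C'-\frac{e_\Omega^\top J^{-1}e_\Omega}{\gamma^2-\|e_\Omega\|^2}.
\]
Since $\gamma\ge1$, this is negative near $\|e_\Omega\|=\gamma$, which proves the first assertion.

Finally, $\vartheta\le1$, $\dot\vartheta\to0$, and $\gamma\to1$, so~\eqref{eq:r} gives
\[
\limsup \frac{r}{1-r^2}\le\frac43\big(\limsup\|\dot b_c\|+1\big).
\]
The second assertion follows from $\|\Omega\|\le r/(1-r^2)+\gamma$. \qed

\section{Proof of Proposition \ref{prop:stamp}}\label{app:stamp}

Here $c,C$ denote positive constants depending only on $K,T,\tau,\mu$, and $h^\circ$ is decreased as needed.

\subsection{Separation of the Codes}

For $i\ne j$,
\begin{equation}
\max_{l=1,2}|a_{i,l}-a_{j,l}|\ge c\,|i-j|^{-1/2}.\label{eq:code}
\end{equation}
We recall the classical argument~\cite{Cassels}. Let $N=|i-j|$ and $\theta=2^{1/3}$. Write $N\theta^l=p_l+\lambda_l$, where $p_l$ is the nearest integer. Then $|a_{i,l}-a_{j,l}|\ge|\lambda_l|/4$. The algebraic integer $p_2+p_1\theta+N\theta^2$ is positive and at most $CN$. Its other two conjugates are
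\[
p_2+p_1\zeta\theta+N\zeta^2\theta^2=-\lambda_2-\lambda_1\zeta\theta,\qquad\zeta=e^{\pm2\pi \mathrm{i}/3}.
\]
The product of the three is a nonzero integer. Thus $1\le CN\max_l\lambda_l^2$, which is~\eqref{eq:code}.

\subsection{Reduction to a Local Claim}

Since $1/h(\cdot)$ is $1$-Lipschitz, every pulse that meets $[t_a-\tau,t_b]$ has $|h_j-h|\le Ch^2$. Its duration therefore lies between $3h$ and $12h$. Define $\omega=\beta_j\xi_j$ on pulse $j$, so that $\|w-\alpha h^2\omega\|\le Ch^3$. By Taylor's formula for $z-w$, on any subinterval of length at most $300h$ there is a polynomial curve $P$ of degree at most two with
\begin{equation}
\|z-P-\alpha h^2\omega\|\le Ch^3.\label{eq:poly}
\end{equation}
The same holds for $z'$.

Fix $s\in[t_a,t_b-\tau-1]$, and choose $t_1\in[s,s+\tau]$ with $\sigma(t_1)=s$. Since $\sigma(t_b)\ge s+1$, there is a first time $t_2\in(t_1,t_b]$ at which one of the two clocks has advanced by $300h$ from its value at $t_1$. We claim that
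\begin{equation}
|\sigma(t^*)-\sigma'(t^*)|\le Ch^2\quad\text{for some }t^*\in[t_1,t_2].\label{eq:claim}
\end{equation}

Assume this for the moment. By~\eqref{eq:match} and the speed bound, $\|z-z'\|\le Ch^2$ at the point $\sigma(t^*)\in[s,s+300h]$. Every point of $[t_a+1,t_b-\tau-1]$ therefore lies between two such points that are at most $600h$ apart. Since $\|\ddot z-\ddot z'\|\le2K$, linear interpolation proves the proposition.

\subsection{Removal of the Unknown Motion}

The claim~\eqref{eq:claim} is symmetric in the two curves, so assume that $I'=\sigma'([t_1,t_2])$ has length $300h$. It contains at least twenty complete pulses. Let $P$ and $P'$ be the polynomials in~\eqref{eq:poly} for $z$ on $\sigma([t_1,t_2])$ and for $z'$ on $I'$.

A quadratic curve in $\R^3$ is planar, so there is a unit vector $\nu$ for which $\nu\cdot P$ is constant. Put $\nu_*=\max_i|\nu\cdot e_i|\ge1/\sqrt3$, and define the scalar functions
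\[
\varphi=\frac{\nu\cdot\omega}{\nu_*},\qquad Q=\frac{\nu\cdot(P'-P)}{\alpha\nu_*h^2}.
\]
On pulse $j$ we have $\varphi=c_j\beta_j$ with $|c_j|\le1$. Any six consecutive pulses include one with $c_j=1$ and one with $c_j=-1$. From~\eqref{eq:match} and~\eqref{eq:poly},
\[
|\varphi(\sigma(t))-\varphi(\sigma'(t))-Q(\sigma'(t))|\le Ch\qquad(t_1\le t\le t_2).
\]

Because $|\varphi|\le1$, we have $Q\le Ch$ at each point of $I'$ where $\varphi=1$, and $Q\ge-Ch$ at each point where $\varphi=-1$. By continuity, every group of six consecutive pulses in $I'$ contains a point where $|Q|\le Ch$. Take three groups separated by complete pulses. This gives three such points at mutual distances of at least $3h$. Since $Q$ is quadratic, Lagrange interpolation gives $|Q|\le Ch$ on all of $I'$. Consequently,
\begin{equation}
|\varphi(\sigma(t))-\varphi(\sigma'(t))|\le\eta\quad\text{on }[t_1,t_2],\qquad\eta=Ch\le1/32.\label{eq:scalar}
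\end{equation}

\subsection{Decoding}

Choose a complete pulse $j$ in $I'$ with $c_j=1$. Let $t^{(0)}$ be a time at which $\sigma'$ is at the point of its first rising piece where $\beta_j=1/4$. Let $t^{(1)}<\dots<t^{(5)}$ be times at which $\sigma'$ is at its first peak, first dip, second peak, second dip, and third peak.

On $[t^{(0)},t^{(5)}]$ we have $\varphi(\sigma)\ge1/4-\eta>0$. Since $\varphi$ vanishes at the ends of each pulse, $\sigma$ stays within a single pulse $i$. Evaluating~\eqref{eq:scalar} at $t^{(1)}$ gives $c_i\ge1-\eta$. Hence
\begin{equation}
|\beta_i(\sigma(t))-\beta_j(\sigma'(t))|\le2\eta\quad\text{on }[t^{(0)},t^{(5)}].\label{eq:beta}
\end{equation}

The set $\{\beta_i>7/8\}$ has three components, one around each peak. By~\eqref{eq:beta}, $\sigma$ is inside this set at $t^{(1)},t^{(3)},t^{(5)}$ and outside it at $t^{(2)},t^{(4)}$. Since $\sigma$ is nondecreasing, it is in the first, second, and third components at $t^{(1)},t^{(3)},t^{(5)}$, respectively. For $l=1,2$, the minima of $\beta_i(\sigma)$ and $\beta_j(\sigma')$ on $[t^{(2l-1)},t^{(2l+1)}]$ are therefore $a_{i,l}$ and $a_{j,l}$. It follows that
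\[
\max_l|a_{i,l}-a_{j,l}|\le2\eta\le Ch .
\]
On the other hand, $|\sigma-\sigma'|\le\tau$ gives $|i-j|\le C/h$. If $i\ne j$, then~\eqref{eq:code} bounds the same maximum below by $c\sqrt h$, which is impossible for small $h$. Thus $i=j$.

At $t^{(0)}$, the clock $\sigma$ has not passed the first component, and $\beta_j(\sigma)\in[1/8,3/8]$. Both clocks are therefore on the first rising piece of pulse $j$. In this range of heights $\dot\beta_j\ge c/h$, so~\eqref{eq:beta} gives~\eqref{eq:claim} with $t^*=t^{(0)}$. \qed

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

Constants depend only on the quantities listed in the proposition. A statement holds \emph{eventually} if it holds after a time that may depend on the solution. The threshold $c_0\le1$ is chosen last. Since $h(t)\to h_*\le\sqrt{c_0}$, any fixed smallness condition on $h$ can then be assumed to hold eventually.

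\subsection{Existence}

We have $\|u_c-\ddot x_d\|\le B+4\mu$, so~\eqref{eq:margin} gives $m\mu\le f\le f_{\max}$. Between integer times, the closed loop is a differential equation that is locally Lipschitz in the state. The accelerations of $x$ and of all $z_k$ are bounded, so $b_c$ is Lipschitz on bounded intervals of existence. By Proposition~\ref{prop:att}, the solution cannot leave the domain of the controller or become unbounded in finite time. It therefore exists for all time, and
\begin{equation}
\|u-u_c\|=\frac fm\|Re_3-b_c\|\le h^2\qquad(t\ge1).\label{eq:uerr}
\end{equation}

\subsection{Coarse Estimates and Choice of Gains}

Set $\kappa=\mu/(8U)\le1/24$ and $T=\lceil\tau(1+2/\kappa)\rceil$. In particular, $T\ge2\tau+7$. We use two properties of the projection:
\begin{align}
p\cdot\Pi_U(p+p')&\ge(B+2\mu)\|p\|&&\text{if }\|p\|\ge2U,\ \|p'\|\le4\kappa\|p\|,\label{eq:P1}\\
p\cdot\big(\Pi_U(p+p')-p'\big)&\ge\|p\|\min\{\|p\|,3\mu\}&&\text{if }\|p'\|\le B.\label{eq:P2}
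\end{align}
In~\eqref{eq:P1} we have $\|p+p'\|\ge U$, so the left side is at least $U\frac{1-4\kappa}{1+4\kappa}\|p\|\ge U(1-8\kappa)\|p\|$.

For~\eqref{eq:P2}, the vector $b=\Pi_U(p+p')-p'$ is the point nearest to $p$ in a ball that contains the ball of radius $3\mu$ about the origin. With $b_0=\Pi_{3\mu}p$, this gives $\|p-b\|\le\|p-b_0\|$. Also $\|b\|\ge\|b_0\|$, because $b$ either equals $p$ or lies on the boundary of the larger ball. Expanding the squares gives $p\cdot b\ge p\cdot b_0$.

Now let $z$ be any witness for window $k$, for any model, with residual at most $2\eta_k$. If $z=z_k$, include its continuation. The accelerations of $z$ and $x$ are at most $g+f_{\max}/m+B+8$. Compare~\eqref{eq:y} and~\eqref{eq:explain} at the times $k-T$ and $k$, and expand both curves about any $t$ in the domain of $z$. This gives
\[
\|T'\dot z(t)-T''v(t)\|\le C,
\]
where $T',T''\in[T-\tau,T+\tau]$ are the increments of $\sigma'$ and $\sigma$ over the window. Since $2\tau/(T-\tau)\le\kappa$ and $\|z(\sigma'(k))-x(\sigma(k))\|\le2\eps$, we obtain
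\begin{equation}
\|\dot z-v\|\le\kappa\|v\|+C,\qquad\|z-x\|\le C(1+\|v\|)\label{eq:coarse}
\end{equation}
throughout the domain of $z$.

Let $e_x=x-x_d-w$ and $e_v=\dot e_x$. By~\eqref{eq:blend} and~\eqref{eq:coarse}, for $t\ge k_0+1$,
\[
\|\bar e_v-e_v\|\le\kappa\|e_v\|+C_1,\qquad\|\bar e_x-e_x\|\le C_1(1+\|e_v\|),
\]
where $C_1$ does not depend on $V_0$ or $k_x$. Choose
\[
V_0=\max\{4U,\ 2(B+C_1+1)/\kappa\},\qquad V_1=(B+C_1+V_0)/\kappa,
\]
and take $k_x\in(0,1/4]$ such that
\[
k_xC_1(1+V_1)\le1,\qquad k_x(2V_1+C_1)\le\mu/2 .
\]

\subsection{Ultimate Boundedness}

The velocity error satisfies
\[
\dot e_v=(F+d+u-u_c)-\Pi_U\big(\bar F+\bar e_v+\phi(\bar e_x)\big).
\]
Eventually the first term has norm at most $B+2h^2\le B+\mu$.

If $\|e_v\|\ge V_1$, the argument of $\Pi_U$ differs from $e_v$ by at most $B+V_0+C_1+\kappa\|e_v\|\le2\kappa\|e_v\|$. Then~\eqref{eq:P1} gives $\frac d{dt}\|e_v\|\le-\mu$. Hence $\|e_v\|\le V_1$ eventually.

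Next let $e_s=e_v+\phi(e_x)$. If $\|e_v\|\le V_1$ and $\|e_s\|\ge V_0/2$, the argument of $\Pi_U$ differs from $e_s$ by at most
\[
B+\kappa(\|e_s\|+V_0)+C_1+1\le4\kappa\|e_s\|.
\]
Since $\phi$ is $k_x$-Lipschitz, \eqref{eq:P1} gives $\frac d{dt}\|e_s\|\le-\mu+k_xV_1\le-\mu/2$. Hence $\|e_s\|\le V_0/2$ eventually. The equation $\dot e_x=-\phi(e_x)+e_s$ then gives $\|e_x\|\le V_0/k_x$ eventually.

By~\eqref{eq:coarse}, there is a constant $\ell$ such that, for all large $k$, every witness considered above lies in $\K_\ell$, including the continuation of $z_k$.

\subsection{Accuracy of the Predictions}

Differentiating~\eqref{eq:blend} now shows that $\bar e_x,\bar e_v,\bar F$ are eventually $C$-Lipschitz. So is $u_c-\ddot w$. For a witness $z$ of a model $G$ with residual at most $2\eta_k$, write
\[
\ddot z-\ddot w=\big[u_c-\ddot w+G(t,z,\dot z)\big]+\big[\ddot z-u_c-G(t,z,\dot z)\big].
\]
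The first bracket is $C$-Lipschitz, and the second is at most $C\eta_k$ by~\eqref{eq:uerr}. The true path $x$ is one such witness, and $\|z(\sigma')-x(\sigma)\|\le2\eps\le2h^3$. Proposition~\ref{prop:stamp} therefore gives, for all large $k$ and every such witness,
\begin{equation}
\|z-x\|\le C\eta_k\quad\text{on }[k-T+1,\ k-\tau-1].\label{eq:verified}
\end{equation}

To pass from the past to the present, let $k^+=k+\tau+3$. Suppose that some $G\in\F$ explains window $k^+$ with residual $2\eta_{k^+}$ and witness $z$. Since $T\ge2\tau+7$, \eqref{eq:verified} gives
\begin{equation}
\|z-x\|\le C\eta_k\quad\text{on }[k-\tau-3,\ k+2].\label{eq:future}
\end{equation}
Let $j\in\{k-1,k\}$, and suppose that $\|G-G_j\|\le\rho$ on $\K_\ell$. The difference $\tilde z=z_j-z$ satisfies
\[
\|\ddot{\tilde z}\|\le L\big(\|\tilde z\|+\|\dot{\tilde z}\|\big)+\rho+C\eta_k\quad\text{on }[k-\tau-3,\ j+2].
\]
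On the first unit of this interval, $\|\tilde z\|\le C\eta_k$ by~\eqref{eq:verified} and~\eqref{eq:future}. Apply~\eqref{eq:interp} there with $\lambda=1/(L+2)$, and absorb the velocity term into the left side. This gives $\|\dot{\tilde z}\|\le C(\eta_k+\rho)$ on that unit interval. Gronwall's inequality then yields
\begin{equation}
\|z_j-z\|+\|\dot z_j-\dot z\|\le C(\eta_k+\rho)\quad\text{on }[k-\tau-3,\ j+2].\label{eq:pred}
\end{equation}

Define
\[
\Gamma_k=\max_{[k,k+1]}\big(\|z_k-x\|+\|z_k-z_{k-1}\|+\|\dot z_k-\dot z_{k-1}\|\big).
\]
We show that
\begin{equation}
\limsup\Gamma_k\le Ch_*^2.\label{eq:Gamma}
\end{equation}

\emph{Case $h_*>0$.} Let $k<k'$ be two large times at which rule (ii) is used. The model $G_{k'-1}$ was selected by that rule at time $k$ or later. It thus explains window $k$ with residual $\delta$, by a witness in $\K_\ell$. If $\|G_{k-1}-G_{k'-1}\|\le h_*^2$ on $\K_\ell$, the same witness would serve for $G_{k-1}$ with residual $\delta+h_*^2\le2\eta_k$. This contradicts the rejection of $G_{k-1}$ at time $k$.

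The models rejected at large times are therefore pairwise more than $h_*^2$ apart. By total boundedness there are finitely many, so $G_k$ is eventually constant. Taking $z=z_{k^+}$ and $\rho=0$ in~\eqref{eq:future} and~\eqref{eq:pred} gives $\Gamma_k\le C\eta_k$, and $\eta_k\to h_*^2$.

\emph{Case $h_*=0$.} Now $\eta_k\to0$. Suppose that $\max_{[k,k+2]}\|z_k-x\|\ge\rho_0>0$ for infinitely many $k$. Given $\rho>0$, total boundedness provides an infinite subset of these indices whose models are pairwise within $\rho$ on $\K_\ell$. For $k$ in this subset, choose another member $k'\ge k^+$. By~\eqref{eq:past}, we may take $G=G_{k'}$ in~\eqref{eq:future} and~\eqref{eq:pred}, with $j=k$. This gives $\rho_0\le C(\eta_k+\rho)$, which is false for small $\rho$ and large $k$.

Hence $z_k-x\to0$ uniformly on $[k,k+2]$. The accelerations are bounded, so~\eqref{eq:interp} gives the same for $\dot z_k-v$. Thus $\Gamma_k\to0$.

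\subsection{Tracking Errors}

Let $\bar e_s=\bar e_v+\phi(\bar e_x)$. On $[k,k+1]$ with $k>k_0$, equations~\eqref{eq:blend} and~\eqref{eq:uc} give
\[
\dot{\bar e}_x=\bar e_v+d_1,\qquad\dot{\bar e}_v=\bar F-\Pi_U(\bar F+\bar e_s)+d_2,
\]
where $d_1=z_k-z_{k-1}$ and $d_2=u-u_c+\dot z_k-\dot z_{k-1}$. Put
\[
D=\limsup(\|d_1\|+\|d_2\|),\qquad Y=\limsup\|\bar e_v\|.
\]
By~\eqref{eq:uerr} and~\eqref{eq:Gamma}, $D\le Ch_*^2$, and we take $c_0$ so small that $D\le\mu$. Also $Y\le2V_1+C_1$, so $k_xY\le\mu/2$. From~\eqref{eq:P2} and the definition of $\phi$,
\begin{align*}
\tfrac d{dt}\|\bar e_s\|&\le-\min\{\|\bar e_s\|,3\mu\}+k_x\|\bar e_v\|+\|d_1\|+\|d_2\|,\\
\tfrac d{dt}\|\bar e_x\|&\le-\min\{k_x\|\bar e_x\|,V_0\}+\|\bar e_s\|+\|d_1\|.
\end{align*}
Since $k_xY+2D<3\mu<V_0$, these imply in turn
\[
\limsup\|\bar e_s\|\le k_xY+D,\qquad\limsup k_x\|\bar e_x\|\le k_xY+2D.
\]
As $\bar e_v=\bar e_s-\phi(\bar e_x)$, we get $Y\le2k_xY+3D$. Hence $Y\le6D$ and $\limsup\|\bar e_x\|\le Ch_*^2$.

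Finally, $x-x_d=(x-\bar x)+\bar e_x+w$, and $\|x-\bar x\|\le\Gamma_k$ on $[k,k+1]$. This proves the first bound in~\eqref{eq:main}, and the second follows from~\eqref{eq:landau}. By~\eqref{eq:wb} and the Lipschitz bound on $u_c-\ddot w$, eventually $\|\dot b_c\|\le\|\dot u_c\|/\mu\le C/h$. Proposition~\ref{prop:att} gives the bound on $\Omega$. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\subsection{An Indistinguishable Flight}

Let $x$ denote the nominal run, and put
\[
e=x-x_d,\qquad E_0=\limsup\|e\|\le E,\qquad V_\perp=\limsup\|\dot e_\perp\|.
\]
We show that if $16AE_0<V^2$, then
\begin{equation}
E+E_0\ge\frac V2\min\Big\{\tau,\ \frac{\eps}{V_\perp}\Big\},\qquad V_\perp\le2\sqrt{AE_0},\label{eq:key}
\end{equation}
where $\eps/0=\infty$.

Since $\|\ddot e\|\le A$, \eqref{eq:landau} gives $\limsup\|\dot e\|\le2\sqrt{AE_0}<V/2$, and hence the second inequality. Fix $V'>V_\perp$, and choose $t_0$ such that $q\cdot\dot x\ge V/2$ and $\|\dot x_\perp\|\le V'$ for $t\ge t_0$. Put $H_0=\frac V2\min\{\tau,\eps/V'\}$.

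Let $H$ be a smooth nondecreasing function that vanishes on $[0,t_0]$, eventually equals $H_0$, and rises so slowly that $|\ddot H|\le\delta$. The curve $x'=x+Hq$ has the same initial state as $x$. It is the response to the same inputs under the disturbance $d=\ddot Hq$.

Set $\Theta(s)=s$ for $s\le t_0$. For $s\ge t_0$, define $\Theta(s)\ge s$ by
\[
q\cdot x(\Theta(s))=q\cdot x(s)+H(s).
\]
Then $\Theta$ is an increasing homeomorphism of $[0,\infty)$, with $0\le\Theta(s)-s\le2H_0/V\le\tau$. Thus $\sigma=\Theta^{-1}$ is a clock. The vector $n(t)=x(t)-x'(\sigma(t))$ is normal to $q$, and its norm is at most $2H_0V'/V\le\eps$.

With this clock and this noise, $x'$ produces exactly the nominal record $y=x$. The attitude history is also the same. Therefore $x'$ is a closed-loop solution, and $E\ge H_0-E_0$. Letting $V'\downarrow V_\perp$ proves~\eqref{eq:key}.

\subsection{Bounds on the Position Error}

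If $E\ge V^2/(16A)$, then (i) holds. Otherwise~\eqref{eq:key} gives
\[
2E\ge\frac V2\min\Big\{\tau,\ \frac{\eps}{2\sqrt{AE}}\Big\}.
\]
Thus $E\ge V\tau/4$ or $E^{3/2}\ge V\eps/(8\sqrt A)$, which proves (i). Setting $E_0=0$ in~\eqref{eq:key} proves (ii).

\subsection{Bounds on the Oscillation}

Choose $\eps_1$ so that $K\eps_1^{2/3}<\min\{V^2/(16A),V\tau/4\}$. Then~\eqref{eq:key} gives $V_\perp\ge V\eps/(4E)$, where $E>0$ by (i). Applying~\eqref{eq:landau} to $e_\perp$,
\[
\limsup\|\ddot x_\perp\|\ge\frac{V_\perp^2}{4E}\ge\frac{V^2\eps^2}{64E^3}\ge\frac{V^2}{64K^3}.
\]

Now let $q=\pm e_3$, so that $\ddot x_\perp=-\frac fm(Re_3)_\perp$. With $\beta=V^2/(192K^3A)$, we have $\limsup\|(Re_3)_\perp\|\ge3\beta$, and in particular $\beta\le1/3$. There are thus arbitrarily large times $t_1$ and horizontal unit vectors $\nu$ with $\nu\cdot R(t_1)e_3\ge2\beta$.

Suppose that $\|\Omega\|\le\bar\Omega$ for all large times, where $\bar\Omega>0$. Then $\nu\cdot Re_3\ge\beta$ for $|t-t_1|\le\lambda=\beta/\bar\Omega$. Since $f\ge0$, the scalar $\psi=(\beta e_3-\nu)\cdot e$ satisfies
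\[
\ddot\psi=\beta g+\frac fm\big(\nu\cdot Re_3-\beta\,e_3\cdot Re_3\big)\ge\beta g
\]
on this interval. For large $t_1$ we also have $|\psi|\le2E$ there. Therefore
\[
\beta g\lambda^2\le\psi(t_1+\lambda)-2\psi(t_1)+\psi(t_1-\lambda)\le8K\eps^{2/3}.
\]
This gives $\bar\Omega\ge\big(\beta^3g/(8K)\big)^{1/2}\eps^{-1/3}$ and completes the proof of (iii). \qed

\end{document}
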